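# RESAMPLING: UNIVERSALITY OF SUBSTITUTION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Call an estimator $\hat P_N$ with values in a model $\mathcal P$ *universal* if $\tau_N(\hat P_N)$ is consistent outside a set of the first category for every sequence of continuous functionals $\tau_N$ that can be estimated consistently at all. Putter and van Zwet showed that $\sqrt N$-Hellinger-consistent estimators are universal. We study the converse in models that are separable and topologically complete for the Hellinger metric. If sequences at Hellinger distance $O(N^{-1/2})$ from $P$ are contiguous to $P$, then an estimator is universal if and only if it is $\sqrt N$-Hellinger-consistent outside a set of the first category. In that case a universal estimator exists if and only if the model is locally of finite metric dimension on a dense open set. Contiguity cannot be dropped: for any prescribed rate, however slow, there is a compact model that has a universal estimator, although every estimator misses that rate outside a set of the first category.

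These results limit what a single bootstrap can do. In an infinite-dimensional convex model of the above topological type, every resampling distribution fails, outside a set of the first category, for some statistic whose law can be estimated uniformly consistently. In a Hölder ball of densities bounded away from zero, with the resampling distribution inside the ball, reducing the resample size to $M$ can restore universality if and only if $M=O(N^{2\beta/(2\beta+d)})$, where $\beta$ is the smoothness and $d$ the dimension.

## 1. Universal substitution estimators.

We observe independent random variables $X_1,\ldots,X_N$ with values in a measurable space $(\mathcal X,\mathcal A)$ and the same law $P$, known only to belong to a model $\mathcal P$. The model carries the Hellinger metric
$$H(P,Q)=\Big\{\int(\sqrt p-\sqrt q)^2\,d\mu\Big\}^{1/2},$$
where lower case letters denote densities. *Throughout, $(\mathcal P,H)$ is separable and topologically complete.* A property holds for *generic* $P$ if it fails only on a set of the first category. By Baire's theorem such a property holds on a dense set. We write $Pf=\int f\,dP$.

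Unless we say otherwise, an estimator $\hat P_N$ is a measurable function of the observations with values in $\mathcal P$. It may be randomized, in which case the auxiliary variable is carried along with the sample and omitted from the notation. A sequence of maps $\tau_N$ from $\mathcal P$ to a metric space $(\mathcal R,r)$ is *estimable* if there are statistics $T_N=t_N(X_1,\ldots,X_N)$ with $r(T_N,\tau_N(P))\to_P0$ for every $P\in\mathcal P$.

DEFINITION. The estimator $\hat P_N$ is *universal* if, for every estimable sequence of continuous maps $\tau_N$,
$$r\big(\tau_N(\hat P_N),\tau_N(P)\big)\to_P0\quad\text{for generic }P. \tag{1.1}$$

The exceptional set may depend on the sequence $\tau_N$, but the estimator may not. A statistician who has a universal estimator can choose a resampling distribution without studying the problem to which it will be applied.

Theorem 1.4 of Putter and van Zwet (1996) says that $\hat P_N$ is universal if $H(\hat P_N,P)=O_P(N^{-1/2})$ for all $P$. Their Example 3.4 shows that this rate is needed in the normal location family, and they expected nothing comparable to be available in infinite dimension. We ask whether the rate is needed in general, and which models admit a universal estimator.

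The difficulty is that the obvious functional is not available. In a large model the distance to a given $P$ cannot be estimated to within $N^{-1/2}$. An estimator might therefore spread a large error over so many directions that no estimable functional notices it. We shall see that this can happen, but only for an estimator that puts substantial mass where $P$ has very little. That mass is measured by
$$\omega_L(Q,P)=\int(q-Lp)^+\,d\mu,\qquad L\ge1 .$$
We call $P$ a *contiguity point* of $\mathcal P$ if for every $\varepsilon>0$ there is an $L$ such that
$$\omega_L(Q,P)\le\varepsilon H^2(Q,P)\quad\text{for all }Q\in\mathcal P\text{ with }H(Q,P)<1/L. \tag{1.2}$$
By the criterion of Oosterhoff and van Zwet (1979), this says that $Q_N^N$ is contiguous to $P^N$ whenever $Q_N\in\mathcal P$ and $H(Q_N,P)=O(N^{-1/2})$. We only use the form (1.2). It involves no smoothness, convexity or dimension.

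A set $B\subset\mathcal P$ is *finite-dimensional* if there is a $K$ such that, for every $\rho>0$, any subset of $B$ whose mutual distances all lie in $(\rho,4\rho]$ has at most $K$ points. This is the doubling property, a form of finite metric dimension in the sense of Le Cam (1973) and Birgé (1983).

THEOREM 1.1. *Consider the following statements:*

(i) *$\hat P_N$ is universal.*

(ii) *$H(\hat P_N,P)=O_P(N^{-1/2})$ for generic $P$.*

(iii) *For generic $P$ there is an $L$ with $\omega_L(\hat P_N,P)=O_P(N^{-1})$.*

*In every model, (ii) holds if and only if (i) and (iii) both hold. If generic $P$ is a contiguity point or has a finite-dimensional neighborhood, then (i) and (ii) are equivalent.*

The proof turns the estimator into a test against itself. Put $Q=\hat P_N$, draw a sample from $Q$, and apply the estimator to this sample to obtain $R$. A universal estimator reproduces linear functionals, so $R-P$ has a component in the direction of $Q-P$. By the symmetry of the inner product, $Q-P$ then has a component in the direction of $R-P$. A second sample from $Q$ would reveal this component, whereas a second sample from $P$ would show nothing. This bounds the standardized error at sample size $N$ by roughly the square root of the standardized error at a smaller sample size. A sequence with this property is bounded.

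Under the contiguity condition we can also say exactly when a universal estimator exists.

THEOREM 1.2. *Assume that generic $P$ is a contiguity point. Then a universal estimator exists if and only if the finite-dimensional open subsets of $\mathcal P$ have a dense union. The "if" part holds without the assumption.*

One might suppose that contiguity is only a technical convenience. The next theorem shows that it is not. Without it, universality implies no rate of convergence whatsoever.

THEOREM 1.3. *Let $a_N$ be positive numbers tending to zero. There is a compact model on a countable sample space with both of the following properties:*

(i) *It has a universal estimator.*

(ii) *For every estimator $\tilde P_N$, the relation $H(\tilde P_N,P)=O_P(a_N)$ fails for generic $P$.*

Let us relate these theorems to earlier work. The familiar necessary conditions for bootstrap consistency fix the resampling scheme and ask for which statistics it works; see Giné and Zinn (1989), Beran (1997) and Fang and Santos (2019). Here the scheme is arbitrary. Closer to our question, Bickel and Ritov (2003) asked when a rate-optimal curve estimator can also be substituted efficiently into many functionals, and found that this fails for large classes of linear functionals. Acharya, Das, Orlitsky and Suresh (2017) and Han (2021) studied the reach and the limits of a single substitution estimator for symmetric functionals of discrete distributions. Our proofs compare artificial samples with real ones, as does the theory of sample amplification [Axelrod, Garg, Han, Sharan and Valiant (2024)]. There the artificial sample need not be i.i.d. from a fitted distribution. We know of no earlier converse to the theorem of Putter and van Zwet for general models.

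The use of category matters. If $P$ is drawn from a prior and $\hat P_N$ from the posterior, then $P$ and $\hat P_N$ have the same joint law with the data. By the triangle inequality, $\tau_N(\hat P_N)$ is then consistent *on average over the prior* for every estimable sequence, in any dimension. Our theorems concern (1.1) and do not contradict this well-known fact.

Section 2 draws the consequences for the bootstrap, and Section 3 contains examples. Section 4 relates universality to the comparison of real and artificial samples. Theorems 1.1, 1.2 and 1.3 are proved in Sections 5, 6 and 7, and the theorems of Section 2 in Section 8.

## 2. The bootstrap.

Let $\tau_N(P)$ be the law under $P$ of a statistic $Y_N=y_N(X_1,\ldots,X_N)$ with values in $[0,1]$. Let $r$ be the Kantorovich metric, which metrizes weak convergence. Then $\tau_N$ is continuous, and $\tau_N(\hat P_N)$ is the bootstrap estimator with resampling distribution $\hat P_N$. It is defined even when $\hat P_N$ lies outside $\mathcal P$, as the empirical distribution usually does.

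We call the sequence $Y_N$ *concentrated* if each $y_N$ is symmetric and $\operatorname{Var}_QY_N\to0$ uniformly over all distributions $Q$ on $(\mathcal X,\mathcal A)$. The law of such a statistic is as easy to estimate as one could wish. The point mass at $Y_N$ is a uniformly consistent estimator of it.

A *regular submodel of dimension $d$ centered at $P_0$* is a family $P_\theta\in\mathcal P$, indexed by a neighborhood of $0\in\mathbb R^d$, that is differentiable in quadratic mean at $0$ with nonsingular Fisher information.

THEOREM 2.1. *Assume that one of the following holds:*

(i) *Generic $P$ is a contiguity point, no nonempty open set is finite-dimensional, and $\hat P_N$ is an estimator that is Hellinger-consistent at generic $P$.*

(ii) *Every nonempty open set contains centers of regular submodels of arbitrarily large dimension, and $\hat P_N$ is any Markov kernel from $\mathcal X^N$ to $\mathcal X$, with values not necessarily in $\mathcal P$.*

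*Then there is a concentrated sequence $Y_N$ for which the bootstrap with resampling distribution $\hat P_N$ is inconsistent at generic $P$.*

Part (ii) applies to any way of fitting a distribution to the data, including smoothing and fitted generative models. For convex models we obtain a complete answer with no regularity condition; see Example 3.3.

COROLLARY 2.1. *Let $\mathcal P$ be convex. Then statements (i) and (ii) of Theorem 1.1 are equivalent, and a universal estimator exists if and only if the linear span of $\mathcal P$ has finite dimension. If the span has infinite dimension, the conclusion of Theorem 2.1 holds for every Markov kernel $\hat P_N$.*

The usual response to bootstrap failure is to resample fewer observations. Let $M_N\le N$ be integers tending to infinity. Call $\hat P_N$ *$M$-universal* if (1.1) holds for every sequence of continuous maps $\tau_N$ that is estimable from $X_1,\ldots,X_{M_N}$. When $\tau_N(P)$ is the law of a statistic of $M_N$ observations, $\tau_N(\hat P_N)$ is the $M$ out of $N$ bootstrap. An estimator with Hellinger rate $a_N$ is $M$-universal for $M_N=O(a_N^{-2})$, by Lemma 4.1 below. This resample size is the one considered in Section 2 of Putter and van Zwet (1996). The next theorem limits how much better one can do.

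THEOREM 2.2. (i) *Assume that there is an $L$ with $Q\le LP$ for all $P,Q\in\mathcal P$. If $\hat P_N$ is $M$-universal for $M_N=\lfloor N^a\rfloor$, where $0<a\le1$, then $H(\hat P_N,P)=O_P(N^{-a^2/2})$ for generic $P$.*

(ii) *Let $\beta>0$ and $\Lambda>1$, and let $\mathcal P$ consist of the densities $p\ge1/2$ on $[0,1]^d$ with Hölder norm $\|p\|_{C^\beta}\le\Lambda$. An $M$-universal estimator with values in $\mathcal P$ exists if and only if*
$$M_N=O\big(N^{2\beta/(2\beta+d)}\big).$$

Thus, when likelihood ratios are bounded, a universal resample size of polynomial order is possible exactly when $P$ can be estimated at a polynomial rate for generic $P$. We do not claim that the exponent $a^2/2$ is best possible for $a<1$. In the Hölder ball the size $a_N^{-2}$, with $a_N$ the minimax rate, cannot be improved. Both parts concern resampling distributions inside the model.

## 3. Examples.

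EXAMPLE 3.1 (Contiguity points). Since $(u-L)^+\le(u-1)^2/(L-1)$ for $L>1$, the distribution $P$ is a contiguity point whenever $\chi^2(Q,P)\le CH^2(Q,P)$ for all $Q\in\mathcal P$ near $P$. This holds everywhere in any model whose densities lie between two positive constants.

It also holds everywhere in the Gaussian sequence model. There one observation is $(\theta_i+Z_i)_{i\ge1}$, with independent standard normal $Z_i$ and with $\theta$ in a closed subset $\Theta$ of $\ell^2$. Indeed,
$$H^2=2-2e^{-|\theta-\theta'|^2/8},\qquad \chi^2=e^{|\theta-\theta'|^2}-1 .$$
Theorems 1.1 and 1.2 therefore apply to every such $\Theta$.

EXAMPLE 3.2 (A model without parametric submodels). In the Gaussian sequence model take $\Theta=\prod_i\{-b_i,b_i\}$, where the $b_i$ are positive, nonincreasing and square summable. The model is compact and totally disconnected, and $H$ is equivalent to the $\ell^2$ distance. A universal estimator exists if and only if there is a $K$ with
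$$b_{i+K}\le b_i/2\quad\text{for all }i. \tag{3.1}$$

To see this, suppose first that (3.1) holds, and take points with mutual $\ell^2$ distances in $(\rho,4\rho]$. They agree in every coordinate with $b_i>2\rho$. By (3.1), any two of them must differ within a bounded number of the coordinates that follow. So their number is bounded.

If (3.1) fails for every $K$, then for each $K$ there are arbitrarily large $i$ with $b_{i+K}>b_i/2$. Start from any point and change the sign of one of the coordinates $i,\ldots,i+K$. This gives $K+1$ points with mutual distances in $(\sqrt2b_i,2\sqrt2b_i]$. So no nonempty open set is finite-dimensional, and Theorem 1.2 applies.

EXAMPLE 3.3 (Convex models). We deduce Corollary 2.1. Suppose that the span of $\mathcal P$ has infinite dimension. Given an open set $U\ni P$, take linearly independent $Q_0,\ldots,Q_d\in\mathcal P$ with average $\bar Q$. For small $t>0$, the distribution $P_0=(1-t)P+t\bar Q$ lies in $U$. For small $\theta$, the family
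$$P_\theta=P_0+t\sum_{i=1}^d\theta_i(Q_i-Q_0)$$
lies in $\mathcal P$ and has bounded, linearly independent scores. So Theorem 2.1(ii) applies. No estimator is universal, and hence none satisfies statement (ii) of Theorem 1.1.

Suppose that the span has finite dimension. The relative interior of $\mathcal P$ is open and dense. Each of its points has a neighborhood $B$ and a $\rho>0$ such that $P\pm\rho(Q-P)/\|q-p\|_1\in\mathcal P$ for distinct $P,Q\in B$. Then $|q-p|\le p\|q-p\|_1/\rho$, so $H$ is equivalent to the $L^1$ distance on $B$. Hence $B$ is finite-dimensional, and Theorems 1.1 and 1.2 complete the proof.

EXAMPLE 3.4 (Subspaces). This is the model of Theorem 1.3. The sample space consists of one extra point and of disjoint blocks $\mathcal X_1,\mathcal X_2,\ldots$. Block $j$ is a vector space of dimension $d_j$ over the field with $q_j=2^{j+1}$ elements. A member of $\mathcal P$ is specified by arbitrary linear subspaces $V_j\subset\mathcal X_j$. It spreads a fixed mass $w_j$ uniformly over $V_j$ and gives the remaining mass to the extra point.

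The estimator $\hat P_N$ replaces $V_j$ by the span $\hat V_j$ of the observations that fall in block $j$. This is the closure algorithm of learning theory; compare Helmbold, Sloan and Warmuth (1992).

We choose the constants recursively, starting with $N_0=2$:

1. Put $w_j=2^{-j}/N_{j-1}$.
2. Take $m_j\ge j$ with $a_{m_j}\le\sqrt{w_j}/j$, and put $d_j=m_j+2$.
3. Take $N_j>N_{j-1}$ so large that, for all $N\ge N_j$ and all choices of subspaces, $\hat V_i=V_i$ for all $i\le j$ with probability at least $1-1/j$.

The last step is possible because there are only finitely many choices of $V_1,\ldots,V_j$.

When block $j$ contains far fewer than $\dim V_j$ observations, $\hat V_j$ is a minute part of $V_j$ and the estimate is very poor. Yet a resample that is no larger than the sample is likely to be linearly independent, and it then looks exactly like a new sample from $V_j$. Section 7 makes this precise.

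## 4. Real and artificial samples.

We begin with two consequences of separability. Let $P_1,P_2,\ldots$ be dense in $\mathcal P$ and put $\mu=\sum2^{-i}P_i$. Choose an increasing sequence of finite partitions that generates the same $\sigma$-field as the densities $p_i$. By the martingale convergence theorem, every density in the model is the limit of its averages over these partitions, almost everywhere and in $L^1$.

It follows, first, that the densities $q(x)$ can be chosen jointly measurable in $(Q,x)$. Second, the histogram on a slowly refined partition with $o(N)$ cells is $L^1$-consistent. Replace it by the first $P_i$ whose $L^1$ distance from it is within $1/N$ of the infimum. This gives *an estimator that is Hellinger-consistent at every $P\in\mathcal P$*.

In this section $M=M_N$ is as in Section 2; universality is the case $M_N=N$. The first lemma extracts what is needed from Lemmas 5.1–5.3 of Putter and van Zwet (1996).

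LEMMA 4.1. *Assume that for generic $P$ the estimator $\hat P_N$ is Hellinger-consistent and that*
$$\lim_{\eta\downarrow0}\limsup_N P^N\big(\hat P_N^M(A_N^c)\le\eta\big)=0\quad\text{whenever }P^M(A_N)\to0. \tag{4.1}$$
*Then $\hat P_N$ is $M$-universal. In particular, this is so if $M_NH^2(\hat P_N,P)=O_P(1)$ for generic $P$.*

PROOF. Let $\tau_N$ be continuous and consistently estimated by $T_N=t_N(X_1,\ldots,X_M)$. For positive rational $\varepsilon$ and $\eta$ put
$$F_j=\{Q:\ Q^M(r(T_N,\tau_N(Q))>\varepsilon)\le\eta\text{ for all }N\ge j\}.$$
The map $Q\mapsto Q^M$ is continuous in total variation, so these sets are closed by Fatou's lemma. They cover $\mathcal P$. Their boundaries, over all $j,\varepsilon,\eta$, form a set of the first category.

Take $P$ outside this set at which the hypotheses hold. Then $P$ is interior to some $F_j$, so $\hat P_N\in F_j$ with probability tending to one. Put $A_N=\{r(T_N,\tau_N(P))>\varepsilon\}$. If $N\ge j$, $\hat P_N\in F_j$ and $r(\tau_N(\hat P_N),\tau_N(P))>2\varepsilon$, then $\hat P_N^M(A_N^c)\le\eta$. Now (4.1) gives (1.1).

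For the last assertion, the Cauchy–Schwarz inequality yields
$$(1-H^2(P,Q)/2)^M\le P^M(A_N)^{1/2}+Q^M(A_N^c)^{1/2}.$$
The left side is at least $e^{-C}$ when $H^2(P,Q)\le C/M\le1$. This implies (4.1). □

For any Markov kernel $\hat P_N$, define
$$\Delta_{N,n}(P)=\sup_{A\in\mathcal A^n}\big|E_P\hat P_N^n(A)-P^n(A)\big|,\qquad \Delta_{N,0}=0 .$$
This is the total variation distance between a real sample and the unconditional law of a resample, both of size $n$. It is nondecreasing in $n$.

Let $U$ be a nonempty open set and $k$ a positive integer. Call the pair $(U,k)$ *$\delta$-good* if
$$\Delta_{N,\lfloor M_N/k\rfloor}(P)\le\delta\quad\text{for all }P\in U\text{ and }N\ge k .$$
Let $G(\delta)$ be the union of the sets $U$ that occur in $\delta$-good pairs.

LEMMA 4.2. *For every kernel $\hat P_N$ and every $\delta>0$, there is a concentrated sequence $Y_N=y_N(X_1,\ldots,X_{M_N})$ whose bootstrap is inconsistent at generic $P$ outside the closure of $G(\delta)$.*

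PROOF. Let $V$ be the complement of the closure of $G(\delta)$, and assume that $V$ is nonempty. List a countable base of nonempty open subsets of $V$ as $U_1,U_2,\ldots$, with every member repeated infinitely often.

Start with $N_0=0$ and put $k_j=N_{j-1}+1$. The pair $(U_j,k_j)$ is not $\delta$-good. Hence there are $N_j\ge k_j$ and $A_j\in\mathcal A^{n_j}$, where $n_j=\lfloor M_{N_j}/k_j\rfloor\ge1$, such that the open set
$$W_j=\{P:\ |E_P\hat P_{N_j}^{n_j}(A_j)-P^{n_j}(A_j)|>\delta\}$$
meets $U_j$. For each $J$ the set $\bigcup_{j\ge J}W_j$ is open and dense in $V$. So generic $P\in V$ lies in infinitely many $W_j$.

For $N=N_j$, let $Y_N$ be the average of $1_{A_j}$ over all ordered $n_j$-tuples of distinct observations among $X_1,\ldots,X_{M_N}$. For all other $N$ put $Y_N=0$. Under any distribution $Q$, this $U$-statistic has mean $Q^{n_j}(A_j)$ and variance at most $n_j/(4M_{N_j})\le1/(4k_j)$ [Hoeffding (1948)]. So the sequence is concentrated.

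The Kantorovich distance is at least the difference of the means. Therefore $E_Pr(\tau_{N_j}(\hat P_{N_j}),\tau_{N_j}(P))>\delta$ for $P\in W_j$. As $r\le1$, the bootstrap is inconsistent at every $P$ that lies in infinitely many $W_j$. □

COROLLARY 4.1. *If $\hat P_N$ is $M$-universal, then it is Hellinger-consistent at generic $P$, and $G(\delta)$ is open and dense for every $\delta>0$.*

PROOF. For the first statement, apply (1.1) to the estimable sequence $\tau_N(P)=P$. For the second, Lemma 4.2 shows that the complement of the closure of $G(\delta)$ is an open set of the first category. It is therefore empty. □

## 5. Proof of Theorem 1.1.

We first construct a test for one linear functional. It needs no control of the variance under the alternative.

LEMMA 5.1. *Let $f$ be measurable with $\sup f-\inf f\le b$, where $b>0$, and put*
$$t=2\Big(\frac{Pf^2}{\delta n}\Big)^{1/2}+\frac{2b}n,\qquad A=\Big\{\Big|\sum_{i=1}^n(f(x_i)-Pf)\Big|\ge\frac{nt}2\Big\}.$$
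*Then $P^n(A)\le\delta$, and $Q^n(A)\ge1/50$ for every $Q$ with $|Qf-Pf|>t$. Consequently, if $\Delta_{N,n}(P)\le\delta$, then*
$$P^N(|\hat P_Nf-Pf|>t)\le100\delta . \tag{5.1}$$

PROOF. The first bound is Chebyshev's inequality. Under $Q^n$, let the sum $S$ in the definition of $A$ have mean $a$ and variance $v$. Then $|a|>nt\ge2b$ and $E(S-a)^4\le3v^2+b^2v$. Hence
$$ES^4\le8(a^4+3v^2+b^2v)\le24(ES^2)^2 .$$
The Paley–Zygmund inequality gives $Q^n(S^2\ge ES^2/4)\ge(9/16)/24>1/50$. This proves the second bound, because $ES^2\ge a^2$. Finally, (5.1) follows from $E_P\hat P_N^n(A)\le2\delta$. □

Fix $P$ and $L\ge3$. For $Q,R\in\mathcal P$ define, with the convention that a quotient with denominator zero is $\infty$,
$$f_Q=\min(q/p,3)-1,\qquad g_R=\min(r/p,L)-1,\qquad D(Q)=Qf_Q-Pf_Q .$$
In this section $r$ denotes the density of $R$. The next lemma expresses the symmetry on which the proof rests.

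LEMMA 5.2. *We have*
$$H^2(Q,P)\le D(Q),\qquad Qf_Q^2\le3D(Q),\qquad Pg_R^2\le4LH^2(R,P), \tag{5.2}$$
*and*
$$D(Q)\le2|Rf_Q-Qf_Q|+2|Qg_R-Pg_R|+4\omega_L(R,P). \tag{5.3}$$

PROOF. Write $f=f_Q$ and $g=g_R$. Then
$$q-p=pf+(q-3p)^+,\qquad r-p=pg+(r-Lp)^+ .$$
Since $f=2$ where $q>3p$,
$$D(Q)=Pf^2+2\omega_3(Q,P). \tag{5.4}$$

The first bound in (5.2) follows from $(\sqrt u-1)^2\le(u-1)(\min(u,3)-1)$. For the second, use $q\le3p+(q-3p)^+$ and $f^2\le4$ together with (5.4). For the third, use $(\min(u,L)-1)^2\le4L(\sqrt u-1)^2$.

Since $f\le2$ and $g\ge-1$,
$$Rf-Pf\le P(fg)+2\omega_L(R,P),\qquad Qg-Pg\ge P(fg)-\omega_3(Q,P).$$
The term $P(fg)$ is common to both, and $\omega_3(Q,P)\le D(Q)/2$ by (5.4). Therefore
$$D(Q)=(Qf-Rf)+(Rf-Pf)\le(Qf-Rf)+(Qg-Pg)+\tfrac12D(Q)+2\omega_L(R,P),$$
which gives (5.3). □

We now pass from one sample size to a larger one. The exceptional probability in the conclusion must not contain the one in the hypothesis, since the step will be iterated.

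LEMMA 5.3. *Let $(U,k)$ be $\delta$-good, with $\delta\le10^{-4}$, and let $P\in U$. Put $m=\lfloor M_N/(2k)\rfloor$ and $l=\lfloor M_m/k\rfloor$, and assume that $m\ge k$ and $l\ge1$. Assume also that*
$$P^m\big(H^2(\hat P_m,P)\le s,\ \omega_L(\hat P_m,P)\le w\big)\ge\tfrac12 . \tag{5.5}$$
*Then, with $P^N$-probability at least $1-1100\delta-P^N(\hat P_N\notin U)$,*
$$H^2(\hat P_N,P)\le\frac{72}{\delta l}+16\Big(\frac{Ls}{\delta m}\Big)^{1/2}+\frac{8L}m+8w . \tag{5.6}$$

PROOF. Write $Q=\hat P_N$. For $x\in\mathcal X^m$, let $R_x$ be the value of $\hat P_m$ at $x$. Note that $\Delta_{N,2m}(P)\le\delta$. We shall find an $x$ with three properties.

First, let $\Gamma\subset\mathcal X^m$ be the event in (5.5), and put $\gamma=P^m(\Gamma)\ge1/2$. Applying the bound on $\Delta_{N,2m}(P)$ to $\Gamma\times\mathcal X^m$ and to $\Gamma\times\Gamma$ gives
$$E_PQ^m(\Gamma)\ge\gamma-\delta,\qquad E_P\{Q^m(\Gamma)\}^2\le\gamma^2+\delta .$$
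Hence $E_P\{Q^m(\Gamma)-\gamma\}^2\le3\delta$. So $Q^m(\Gamma)\ge1/4$, except with probability at most $48\delta$.

Second, let $t_x$ and $A_x\subset\mathcal X^m$ be given by Lemma 5.1 for the distribution $P$, the function $g_{R_x}$, $b=L$ and $n=m$. The set $A=\{(x,y):y\in A_x\}$ satisfies $P^{2m}(A)\le\delta$, so $E_PQ^{2m}(A)\le2\delta$. Put
$$B_Q=\{x:\ |Qg_{R_x}-Pg_{R_x}|>t_x\}.$$
By Lemma 5.1, $Q^{2m}(A)\ge Q^m(B_Q)/50$. Thus $E_PQ^m(B_Q)\le100\delta$. So $Q^m(B_Q)\le1/10$, except with probability at most $1000\delta$.

Third, suppose that $Q\in U$. Then $\Delta_{m,l}(Q)\le\delta$. This is where we use that the estimator takes its values in the model. Apply (5.1) with $Q$ as the true distribution, the function $f_Q$ and $b=3$. In view of (5.2), the set
$$C_Q=\Big\{x:\ |R_xf_Q-Qf_Q|>2\Big(\frac{3D(Q)}{\delta l}\Big)^{1/2}+\frac6l\Big\}$$
satisfies $Q^m(C_Q)\le100\delta\le1/100$.

Since $1/4>1/10+1/100$, with the stated probability there is an $x\in\Gamma\setminus(B_Q\cup C_Q)$. Insert $R=R_x$ in (5.3) and use (5.2) to obtain
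$$D(Q)\le4\Big(\frac{3D(Q)}{\delta l}\Big)^{1/2}+\frac{12}l+8\Big(\frac{Ls}{\delta m}\Big)^{1/2}+\frac{4L}m+4w .$$
The first term on the right is at most $D(Q)/2+24/(\delta l)$. As $H^2(Q,P)\le D(Q)$, we arrive at (5.6). □

LEMMA 5.4. *Let $M_N=N$, $\delta\le10^{-4}$ and $P\in G(\delta)$, and let $\hat P_N$ be Hellinger-consistent at $P$. Assume that $P$ is a contiguity point, or that $\omega_L(\hat P_N,P)=O_P(N^{-1})$ for some $L$. Then there is a $C$ such that*
$$\limsup_NP^N\big(NH^2(\hat P_N,P)>C\big)\le1100\delta .$$

PROOF. Take a $\delta$-good pair $(U,k)$ with $P\in U$, and put $\varepsilon=1/(54k)$. Let $s_N$ be the smallest $s$ with $P^N(H^2(\hat P_N,P)\le s)\ge3/4$. Then $s_N\to0$.

Under either assumption there are $L\ge3$ and $C_0$ such that, for all large $m$, (5.5) holds with $s=s_m$ and $w=\varepsilon s_m+C_0/m$. For large $N$ we have $m\ge N/(3k)$ and $l\ge N/(4k^2)$. Also
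$$16\Big(\frac{Ls_m}{\delta m}\Big)^{1/2}\le\varepsilon s_m+\frac{64L}{\varepsilon\delta m}.$$
So Lemma 5.3 provides a constant $C_1$ such that
$$NH^2(\hat P_N,P)\le9\varepsilon Ns_m+C_1\le\tfrac12ms_m+C_1 \tag{5.7}$$
with probability at least $1-1100\delta-o(1)$.

This probability eventually exceeds $3/4$. Hence $Ns_N\le\frac12ms_m+C_1$ for all large $N$. Since $m<N$, induction shows that the sequence $Ns_N$ is bounded. The lemma now follows from (5.7). □

We shall also use the following theorem of Le Cam (1973) and Birgé (1983); see also Birgé (2006). *If $B\subset\mathcal P$ is finite-dimensional, there are estimators $S_n$ with values in $B$ and a constant $C_B$ such that*
$$\sup_{P\in B}E_PH^2(S_n,P)\le C_B/n\quad\text{for all }n. \tag{5.8}$$

PROOF OF THEOREM 1.1. Statement (ii) implies (i) by Lemma 4.1. It implies (iii) because $\omega_4(Q,P)\le4H^2(Q,P)$.

Conversely, assume (i). By Corollary 4.1, for generic $P$ the estimator is Hellinger-consistent and $P\in G(1/i)$ for every $i$. Fix such a $P$. If $P$ is a contiguity point, or if the relation in (iii) holds at $P$, then Lemma 5.4 with $\delta\downarrow0$ gives $H(\hat P_N,P)=O_P(N^{-1/2})$.

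It remains to treat the case where $P$ lies in a finite-dimensional open set $B$. Take a $\delta$-good pair $(U,k)$ with $P\in U$, and put $n=\lfloor N/k\rfloor$. For $t^2\ge2C_B$, consider the event $A=\{H(S_n,P)>t/\sqrt n\}$. By (5.8), $P^n(A)\le C_B/t^2$, while $Q^n(A)\ge1/2$ for every $Q\in B$ with $H(Q,P)>2t/\sqrt n$. Therefore
$$\limsup_NP^N\big(H(\hat P_N,P)>2t/\sqrt n\big)\le2(\delta+C_B/t^2).$$
As $\delta$ can be taken arbitrarily small and $t$ arbitrarily large, the proof is complete. □

## 6. Proof of Theorem 1.2.

In this section $M_N=N$.

LEMMA 6.1. *Assume that generic $P$ is a contiguity point and that $\hat P_N$ is Hellinger-consistent at generic $P$. Then every nonempty open subset $W$ of $G(10^{-4})$ contains a nonempty finite-dimensional open set.*

PROOF. By Lemma 5.4, generic $P\in W$ belongs to one of the closed sets
$$F_j=\{P:\ P^N(H(\hat P_N,P)>j/\sqrt N)\le1/4\text{ for all }N\ge j\}.$$
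By Baire's theorem, some $F_j$ contains a nonempty open set $V\subset W$. Put $c=64j^2+32$ and $\varepsilon=1/(4c)$.

For each integer $L\ge3$, the set of $P$ that satisfy (1.2) with this $\varepsilon$ is closed. These sets cover all contiguity points. So there are an $L$ and a nonempty open set $B\subset V$, of diameter less than $1/L$, such that
$$\omega_L(Q,P)\le\varepsilon H^2(Q,P)\quad\text{for all }P,Q\in B .$$

Let $Q_1,\ldots,Q_K\in B$, with $K\ge2$, have mutual distances in $(\rho,4\rho]$. Put $P=Q_1$ and $N=\lceil4j^2/\rho^2\rceil$. As $\rho^2\le2$, we have $N\ge j$ and $NH^2(Q_i,P)\le c$. The events $A_i=\{H(\hat P_N,Q_i)\le\rho/2\}$ are disjoint, and $Q_i^N(A_i)\ge3/4$.

Let $\tilde Q_i$ be the measure with density $\min(q_i,Lp)=p(1+g_{Q_i})$. Then
$$\tilde Q_i^N(A_i)\ge3/4-N\omega_L(Q_i,P)\ge1/2 .$$
Since $Pg_{Q_i}\le0$, (5.2) gives $P(1+g_{Q_i})^2\le1+4LH^2(Q_i,P)$. By the Cauchy–Schwarz inequality,
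$$1/4\le P^N(A_i)\{1+4LH^2(Q_i,P)\}^N\le P^N(A_i)\,e^{4Lc}.$$
Summing over $i$ yields $K\le4e^{4Lc}$. So $B$ is finite-dimensional. □

PROOF OF THEOREM 1.2. The "only if" part follows from Corollary 4.1 and Lemma 6.1.

For the "if" part, take a maximal family of disjoint nonempty finite-dimensional open sets. By separability it is countable, say $B_1,B_2,\ldots$, and by hypothesis its union is dense. Compute the everywhere Hellinger-consistent estimator of Section 4. If it falls in $B_i$, replace it by the estimator of (5.8) for $B_i$. Otherwise leave it unchanged. The result is $\sqrt N$-Hellinger-consistent on the dense open set $\bigcup_iB_i$, and is universal by Lemma 4.1. □

## 7. Proof of Theorem 1.3.

We use the model and the estimator of Example 3.4. The uniform laws on two distinct subspaces of $\mathcal X_j$ have Hellinger affinity at most $q_j^{-1/2}\le1/2$. So a difference in block $j$ contributes between $w_j$ and $2w_j$ to $H^2$. Hence $\mathcal P$ has the topology of a product of finite sets, and it is compact.

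We shall use one elementary fact. If $t\le v$, then $t$ independent uniform vectors in a space of dimension $v$ over a field with $q$ elements are linearly dependent with probability at most
$$\sum_{i=0}^{t-1}q^{i-v}\le\frac1{q-1}. \tag{7.1}$$

PROOF OF (i). We verify the hypotheses of Lemma 4.1, with $M_N=N$, at every $P$. Let $j=j(N)$ be defined by $N_{j-1}\le N<N_j$, so that $j\to\infty$. The event $\Gamma$ that $\hat V_i=V_i$ for all $i<j$ has probability tending to one. On $\Gamma$ we have $H^2(\hat P_N,P)\le2\sum_{i\ge j}w_i$. This proves Hellinger consistency.

Let $n$ be the number of observations in block $j$, and put $v=\dim V_j$. By (7.1), the event $\Gamma'=\{\dim\hat V_j=\min(n,v)\}$ also has probability tending to one.

Let $B_N\subset\mathcal X^N$ be the set of samples with no point in a block beyond the $j$th. Every $Q\in\mathcal P$ satisfies
$$Q^N(B_N^c)\le N_j\sum_{i>j}w_i\le2^{-j}.$$
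Let $C_N\subset B_N$ consist of those samples whose points in block $j$ are linearly independent. We claim that
$$E_P\big[1_\Gamma\,\hat P_N^N(A\cap C_N)\big]\le2P^N(A)\quad\text{for all }A. \tag{7.2}$$

To prove this, condition on the blocks in which the resampled points fall. These labels have the same law under every member of $\mathcal P$. On $\Gamma$, the resampled points in earlier blocks have their correct law and are independent of the rest. On $C_N$, the $t$ points in block $j$ form a linearly independent $t$-tuple in $V_j$.

The joint law of $1_\Gamma$ and $\hat V_j$ is invariant under the linear automorphisms of $V_j$, and these act transitively on linearly independent $t$-tuples. So the subprobability law of the tuple on $\Gamma$ and $C_N$ is at most the uniform law on such tuples. By (7.1), that law is at most twice the uniform law on $V_j^t$. This proves (7.2).

Now let $P^N(A_N)\to0$, and work on $\Gamma\cap\Gamma'$. If $n\ge v$, then $\hat P_N^N$ and $P^N$ agree on $B_N$. Hence
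$$\hat P_N^N(A_N^c)\ge1-P^N(A_N)-2^{-j}.$$

If $n<v$, then $\dim\hat V_j=n$. Let $F_N$ be the binomial distribution function with parameters $N$ and $w_j$. The resample has at most $n$ points in block $j$ with probability $F_N(n)$. Given this, they are linearly independent with probability at least $2/3$, by (7.1). So $\hat P_N^N(C_N)\ge\frac23F_N(n)-2^{-j}$. Moreover, $\hat P_N^N(A_N\cap C_N)\to_P0$ by (7.2).

In both cases, therefore,
$$\hat P_N^N(A_N^c)\ge\tfrac23F_N(n)-o_P(1).$$
Since $n$ has distribution function $F_N$, we have $P^N(F_N(n)\le\eta)\le\eta$. This gives (4.1). □

PROOF OF (ii). Fix all subspaces except $V_j$, and let $V_j$ be a uniformly distributed hyperplane of $\mathcal X_j$. Given $m_j=d_j-2$ observations, the posterior is uniform on the hyperplanes that contain the observations in block $j$. There are at least $q_j+1\ge5$ of these. The corresponding distributions are at mutual distance at least $\sqrt{w_j}$, so $\tilde P_{m_j}$ is within $\sqrt{w_j}/3$ of at most one of them.

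It follows that the open set
$$O_j=\{P:\ P^{m_j}(H(\tilde P_{m_j},P)>\sqrt{w_j}/3)>1/2\}$$
meets every cylinder determined by $V_1,\ldots,V_{j-1}$. Hence generic $P$ lies in infinitely many $O_j$. As $m_j\to\infty$ and $\sqrt{w_j}\ge ja_{m_j}$, the rate $a_N$ fails at every such $P$. □

## 8. Proofs of Theorems 2.1 and 2.2.

PROOF OF THEOREM 2.1. Here $M_N=N$. By Lemma 4.2 it suffices to show that some $G(\delta)$ is empty. Under (i), $G(10^{-4})$ is empty by Lemma 6.1.

Under (ii) we use the classical gap between testing and estimation in high dimension [see Ingster and Suslina (2003)]. Suppose that $(U,k)$ is $\frac1{10}$-good. Take a regular submodel centered at $P_0\in U$, whose dimension $d$ is large in terms of $k$. Reparametrize so that its score $\dot\ell$ has identity covariance.

Truncating $\dot\ell$ and applying an affine map, we obtain a bounded function $g:\mathcal X\to\mathbb R^d$ with
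$$P_0g=0,\qquad P_0g\dot\ell^{\,T}=I,\qquad P_0gg^T\le2I .$$
Differentiability in quadratic mean gives $P_\theta g=\theta+o(|\theta|)$.

Consider the points $\theta=\sigma/(4\sqrt N)$ with $\sigma\in\{-1,1\}^d$. For large $N$ all the corresponding $P_\theta$ lie in $U$. For neighboring sign vectors, the product measures are at total variation distance at most $\sqrt N\,H\le1/3$.

As in Assouad (1983), the signs of the coordinates of $\hat P_Ng$ therefore make at least $d/3$ errors on average over $\sigma$. For some $\sigma$ they make at least $d/6$ errors with probability at least $1/5$. For this $\sigma$, with $c=P_\theta g$ and $N$ large,
$$P_\theta^N\big(|\hat P_Ng-c|^2\ge d/(100N)\big)\ge1/5 . \tag{8.1}$$

Take two independent samples of size $m=\lfloor N/(2k)\rfloor$. Let $\bar g'$ and $\bar g''$ be their averages of $g$, and put $Z=\langle\bar g'-c,\bar g''-c\rangle$. Let $A$ be the event that $Z>d/(200N)$, or that the empirical average of $(g-c)(g-c)^T$ has operator norm greater than $4$.

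Under a distribution $Q$ with $\|Q(g-c)(g-c)^T\|\le5$, writing $u=|Qg-c|^2$, we have
$$EZ=u,\qquad\operatorname{Var}Z\le10u/m+25d/m^2 .$$
Since $g$ is bounded and $d$ is fixed, the empirical matrix is consistent uniformly in $Q$. Under $P_\theta$ its expectation has norm at most $3$ for large $N$. Chebyshev's inequality now gives an absolute constant $C$ such that
$$P_\theta^{2m}(A)\le Ck^2/d+o(1),\qquad Q^{2m}(A)\ge1-Ck^2/d-o(1).$$
The second bound holds uniformly over all $Q$ with $u\ge d/(100N)$; if the norm above exceeds $5$, it follows from the second condition defining $A$.

For $d$ and $N$ large, (8.1) yields
$$\Delta_{N,2m}(P_\theta)\ge\tfrac15\cdot\tfrac9{10}-\tfrac1{20}>\tfrac1{10}.$$
This is a contradiction, so $G(1/10)$ is empty. □

PROOF OF THEOREM 2.2(i). We may assume $L\ge3$. By Corollary 4.1, for generic $P$ the estimator is Hellinger-consistent and $P\in G(1/i)$ for all $i$. Fix such a $P$ and any $\delta\le10^{-4}$, and let $s_N$ be the quantile used in Lemma 5.4.

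Apply Lemma 5.3 with $s=s_m$ and $w=0$. Here $m$ is of order $N^a$ and $l$ is of order $N^{a^2}$. Put $z_N=N^{a^2}s_N$. Since $a(1+a^2)/2\ge a^2$, (5.6) shows that
$$N^{a^2}H^2(\hat P_N,P)\le C(1+\sqrt{z_m})\le\tfrac12z_m+C'$$
with probability at least $1-1100\delta-o(1)$. As before, it follows that the sequence $z_N$ is bounded. Letting $\delta\downarrow0$ gives the assertion. □

PROOF OF THEOREM 2.2(ii). The model is compact, and it has an estimator with Hellinger rate $N^{-\beta/(2\beta+d)}$ [Birgé (1983)]. So sufficiency follows from Lemma 4.1.

For necessity, let $\hat P_N$ be $M$-universal, and take a $10^{-4}$-good pair $(U,k)$. By mixing with the uniform density we find $P_0\in U$ with $\inf p_0>1/2$ and $\|p_0\|_{C^\beta}<\Lambda$. Below, constants do not depend on $N$.

Let $\psi$ be a nonzero smooth function with $|\psi|\le1$, supported inside the unit cube and orthogonal to all polynomials of degree at most $\beta$. For $h$ the reciprocal of an integer, divide the cube into $h^{-d}$ cells. Let $\psi_b$ be the copy of $\psi$ shrunk to cell $b$, with the same height. For sign vectors $\sigma$ put
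$$f_\sigma=\sum_b\sigma_b\psi_b,\qquad p_\sigma=p_0+\gamma h^\beta f_\sigma .$$
For a small fixed $\gamma>0$, all $P_\sigma$ lie in $U$, whatever the value of $h$. Moreover,
$$P_\sigma f_\sigma-P_0f_\sigma=\gamma h^\beta\int\psi^2 .$$

By (5.1), for large $N$,
$$|\hat P_Nf_\sigma-P_\sigma f_\sigma|\le C_1M_N^{-1/2}$$
with $P_\sigma^N$-probability at least $0.99$. Choose $h$ such that $h^\beta$ is of order $M_N^{-1/2}$ and $\gamma h^\beta\int\psi^2\ge2C_1M_N^{-1/2}$. Give $\sigma$ the uniform prior, and put $Z=\hat P_Nf_\sigma-P_0f_\sigma$. Then
$$E|Z|\ge c\,h^\beta\quad\text{for some }c>0. \tag{8.2}$$

On the other hand, $Z=\sum_b\sigma_bc_b$ with $c_b=\hat P_N\psi_b-P_0\psi_b$. Because $\hat P_N$ lies in the Hölder ball, Taylor's formula gives $|c_b|\le Ch^{\beta+d}$.

The likelihood factorizes over the cells, so the signs are independent given the data. The conditional variance of $Z$ is therefore at most $C^2h^{2\beta+d}$. Also, $E|E(\sigma_b\mid X_1,\ldots,X_N)|$ is the total variation distance between the laws of the data given $\sigma_b=1$ and given $\sigma_b=-1$. This distance is at most $C(Nh^{2\beta+d})^{1/2}$. Hence
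$$E|Z|\le C'h^\beta\big\{(Nh^{2\beta+d})^{1/2}+h^{d/2}\big\}.$$
Since $h\to0$, comparison with (8.2) shows that $Nh^{2\beta+d}$ is bounded away from zero. This says that $M_N=O(N^{2\beta/(2\beta+d)})$. □
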